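\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Existence and uniform bounds of the optimum for\\ spatially distributed Shallow Lake type models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite horizon shallow lake problem in which phosphorus is also transported in space. The transport is a measure preserving Markov semigroup, compact from $L^2$ to $L^1$. This covers the single lake, finite networks of lakes, and Neumann diffusion in any open set of finite measure in any dimension. The reaction term $F$ is $C^1$, with bounded derivative and $F(0)\ge0$. We prove that an optimum exists among the locally integrable controls whenever the value is finite. Every optimum $u$ satisfies an explicit bound on the discounted mean of $e^{\alpha u^2}$ for $\alpha<4c/(\rho+b_0)^2$, where $\rho$ is the discount rate, $c$ is the weight of pollution and $F'\ge-b_0$. The bound does not depend on the transport or on the initial state, and the threshold is sharp in this class. For dissipative $F$, bounded initial states and diffusion in a bounded Lipschitz domain, every optimum lies between two positive constants which are independent of time and of the diffusion coefficient. In this case we also derive the canonical system and its transversality condition.
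\end{abstract}

\noindent\textbf{Key words.} Optimal control, infinite horizon, non compact control space, reaction-diffusion equations, logarithmic utility, exponential integrability.

\section{Introduction}

This paper is about the existence and the size of the maximizers of
\begin{equation}\label{eq:introB}
\int_0^{+\infty}e^{-\rho t}\int_\Omega\left(\log u-cx^2\right)\dd\mu\dd t,
\qquad\text{where}\quad \partial_tx=Ax+F(x)+u,\quad x(0)=x_0 .
\end{equation}
Here $(\Omega,\mu)$ is a probability space, $A$ generates a Markov semigroup preserving $\mu$, and the control $u>0$ is only required to be integrable on bounded time intervals.

When $\Omega$ is a point, \eqref{eq:introB} is the Shallow Lake problem of M\"aler, Xepapadeas and de Zeeuw \cite{MXZ}. Bartaloni \cite{B16} proved that it has an optimum if $F$ is decreasing and convex-concave. That optimum lies on $[0,T]$ between two bounds $\eta(T)$ and $N(T)$, which degenerate exponentially as $T\to+\infty$. His method was extended to non monotone dynamics under a restriction on the discount rate; see \cite{B20,B21} and the account in \cite{KL}. The best scalar result known to us is due to Koutsimpela and Loulakis \cite{KL}. They obtain an optimal feedback for $F(x)=-bx+r(x)$, with $r$ in a class of sigmoid functions and with no restriction on the parameters. They also treat multiplicative noise, which we do not consider. Their deterministic proof uses the phase plane of the adjoint system and a one-dimensional Bellman equation.

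The model with $A=D\Delta$ was proposed by Brock and Xepapadeas \cite{BX} and explored numerically by Grass and Uecker \cite{GU}. Both works are based on the canonical system. It is pointed out in \cite[Remark 2.4]{GU} that a rigorous derivation of this system, and in particular of the transversality condition, is lacking. We do not know of an existence theorem for this model either. The recent theory of discounted parabolic problems by Casas and Kunisch \cite{CK} concerns quadratic costs and controls with values in a bounded set, and it requires the discount rate to be large in relation to the nonlinearity.

We assume that $F$ is $C^1$, with $F(0)\ge0$ and $-b_0\le F'\le b_1$, and we prove the following.
\begin{itemize}
\item[i)] If the semigroup is compact from $L^2$ to $L^1$ and the value at $x_0$ is finite, then an optimum exists. With $\alpha_*:=4c/(\rho+b_0)^2$, every optimum satisfies
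\[
\rho\int_0^{+\infty}e^{-\rho t}\int_\Omega e^{\alpha u^2}\dd\mu\dd t\le\left(1-\alpha/\alpha_*\right)^{-2}\qquad\text{for }0<\alpha<\alpha_*
\]
(Theorem \ref{th:exist}). For $\alpha>\alpha_*$ the left hand side can be arbitrarily large, already on finite networks (Proposition \ref{pr:sharp}).
\item[ii)] If the semigroup has two-sided Gaussian bounds on a doubling space, $F$ is dissipative and $x_0$ is bounded, then every optimum satisfies $0<\eta\le u\le N$ on the whole of $(0,+\infty)\times\Omega$. It also solves the canonical system with the transversality condition (Theorem \ref{th:global}).
\item[iii)] For such $F$ and $x_0$, both statements apply to $A=D\Delta$ with Neumann conditions in a bounded Lipschitz domain. There $\eta$ and $N$ are independent of $D$, and for convex domains they depend on the domain only through its dimension (Corollary \ref{co:final}).
\end{itemize}
Taking for $\Omega$ a point, we recover the theorem of \cite{B16}, now with bounds independent of $T$, and the existence assertion of \cite{KL} for the deterministic problem.

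There are two obstacles. First, the functional directly controls only a weighted $L^1$ norm of $u$, so a maximizing sequence might concentrate in space as well as in time. Second, $F'$ may exceed $\rho$. The linearized equation can then grow faster than the discount factor decays, and the usual integral formula for the costate is not known in advance to converge.

We start from an idea in the first localization lemma of \cite{B16}: if some loading is removed and a suitable part of it is released later, the state does not increase at any time. We use it in infinitesimal form, letting the postponed loading follow the transport. This yields a family of inequalities for $1/u$ in which only the lower bound on $F'$ appears. We then pair a convex function of $1/u$ with the state equation, and the transport drops out. The pairing is in the spirit of the duality estimates for mean field games \cite{LL}. The use of monotonicity in place of a large discount rate is familiar from \cite{AK}. The resulting moment estimate survives a standard quadratic penalization, and existence follows. In short:
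\begin{gather*}
\text{postponed loading}\ \longrightarrow\ \text{moment estimates}\ \longrightarrow\ \text{existence},\\
\text{heat kernel bounds}\ \longrightarrow\ \text{global localization}\ \longrightarrow\ \text{canonical system}.
\end{gather*}
The lower bound on $u$ rests on the classical fact that reaction-diffusion fronts have finite speed \cite{AW}. An additional local load may tip the lake, but the affected volume grows only polynomially in time, so the discounted damage is finite for every $\rho>0$.

In the application, $x(t,y)$ is the concentration of phosphorus at the site $y$ and $u(t,y)$ is the load coming from agriculture. The term $\log u$ is the farmers' benefit and $cx^2$ is the loss suffered by the other users of the water. The operator $A$ describes diffusion, currents, or exchanges between basins. The usual reaction term is
\begin{equation}\label{eq:standard}
F(x)=-bx+\frac{x^2}{1+x^2},
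\end{equation}
which accounts for sedimentation and for recycling from the lake bed. Our hypotheses on $F$ hold for every $b>0$, so hysteretic and irreversible lakes are included.

\section{Comparison estimates and the value function}

\begin{definition}\label{def:problem}
Let $(\Omega,\mu)$ be a probability space and $Q:=(0,+\infty)\times\Omega$. Let $S(t)=e^{tA}$ be a strongly continuous semigroup of positive operators on $L^1(\Omega)$ such that
\[
S(t)1=1,\qquad \int_\Omega S(t)f\dd\mu=\int_\Omega f\dd\mu\qquad\forall t\ge0,\ f\in L^1(\Omega).
\]
Let $F:\Omega\times\R\to\R$ be measurable in the first variable and $C^1$ in the second, with
\[
0\le F(\cdot,0)\in L^\infty(\Omega),\qquad -b_0\le F'\le b_1\qquad(b_0>0,\ b_1\ge0).
\]
The prime is the derivative in the second variable, and the first variable is usually omitted. Write $L^1_{loc}$ for $L^1_{loc}([0,+\infty);L^1(\Omega))$ and set, for $\lambda\in\R$ and $f\in L^1_{loc}$,
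\[
G_\lambda f(t):=\int_0^te^{-\lambda(t-s)}S(t-s)f(s)\dd s .
\]
The \emph{state} associated with $x_0\in L^1(\Omega)$ and $u\in L^1_{loc}$ is the unique $x\in C([0,+\infty);L^1(\Omega))$ such that
\begin{equation}\label{eq:state}
x(t)=S(t)x_0+G_0\left(F(x)+u\right)(t).
\end{equation}
Initial states are always nonnegative. The set of \emph{admissible controls} is $\Lambda:=\{u\in L^1_{loc}: u>0\text{ a.e. in }Q\}$. Given $\rho,c>0$, the \emph{objective functional} and the \emph{value function} are
\[
\cB(x_0;u):=\lim_{T\to+\infty}\int_0^Te^{-\rho t}\int_\Omega\left(\log u-cx^2\right)\dd\mu\dd t,
\qquad V(x_0):=\sup_{u\in\Lambda}\cB(x_0;u).
\]
A control $u\in\Lambda$ is \emph{optimal at} $x_0$ if $\cB(x_0;u)=V(x_0)>-\infty$.
\end{definition}

The limit exists by Proposition \ref{pr:value} below. The assumptions of Definition \ref{def:problem} are in force throughout. They imply that $S$ is a contraction semigroup on every $L^q(\Omega)$, strongly continuous for $q<\infty$. The next two hypotheses are used only where they are mentioned.
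\begin{itemize}
\item[(H1)] $S(t):L^2(\Omega)\to L^1(\Omega)$ is compact for every $t>0$.
\item[(H2)] There are $b,M>0$ such that $F(y,s)\le M-bs$ for all $y\in\Omega$ and $s\ge0$.
\end{itemize}
We denote by $m$ the probability measure $\rho e^{-\rho t}\dd t\dd\mu$ on $Q$, and we set
\[
\av{f}:=\int_Qf\dd m,\qquad K:=\rho+b_0,\qquad \alpha_*:=\frac{4c}{K^2}.
\]

\begin{rem}\label{rem:examples}
The following semigroups satisfy Definition \ref{def:problem} and (H1).

a) \emph{Finite networks.} The set $\Omega$ is finite, with masses $\mu_i>0$. The fluxes $\pi_{ij}\ge0$ from $i$ to $j$ are balanced, that is, $\sum_j\pi_{ij}=\sum_j\pi_{ji}$. The generator and its adjoint in $L^2(\Omega)$ are
\[
(Af)_i=\frac1{\mu_i}\sum_j\pi_{ji}(f_j-f_i),\qquad (A^*f)_i=\frac1{\mu_i}\sum_j\pi_{ij}(f_j-f_i).
\]
A single node gives the scalar problem.

b) \emph{Diffusion.} The set $\Omega\subset\R^d$ is open with finite measure, $\mu$ is the normalized Lebesgue measure, and $A=D\Delta$, $D>0$, is the Neumann Laplacian with form domain $H^1(\Omega)$. Then $S(t)$ is bounded from $L^2$ to $H^1$ for $t>0$. The embedding $H^1(\Omega)\subset L^1(\Omega)$ is compact with no condition on the boundary: apply Rellich's theorem on finitely many balls contained in $\Omega$, and the Cauchy--Schwarz inequality on the remaining set of small measure.
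\end{rem}

\begin{rem}\label{rem:shift}
For every $\lambda\in\R$, the identity $w=S(\cdot)w_0+G_0f$ is equivalent to $w=e^{-\lambda\cdot}S(\cdot)w_0+G_\lambda(f+\lambda w)$. In particular, if $x$ is the state of $u$ and $\zeta=G_\lambda\phi$, then $x+\zeta$ is the state of
\begin{equation}\label{eq:perturb}
u+\phi-\lambda\zeta+F(x)-F(x+\zeta),
\end{equation}
with the same initial datum.
\end{rem}

\begin{rem}\label{rem:comp}
Let $x_1,x_2$ be the states of $u_1,u_2\in L^1_{loc}$. Suppose that $x_1(0)\le x_2(0)$ and $u_1-u_2\le f_1-f_2$, with $0\le f_1,f_2\in L^1_{loc}$. Then
\begin{equation}\label{eq:comp}
x_1-x_2\le G_{-b_1}f_1-G_{b_0}f_2 .
\end{equation}
Indeed, $\zeta:=x_1-x_2$ satisfies $\zeta\le G_{b_0}(\beta\zeta+f_1-f_2)$, where $\beta:=b_0+\int_0^1F'(x_2+s\zeta)\dd s$ takes values in $[0,b_0+b_1]$. Iterating the positive Volterra operator $\mathcal Tf:=G_{b_0}(\beta f)$ gives
\[
\zeta\le\sum_{n\ge0}\mathcal T^nG_{b_0}(f_1-f_2)\le\sum_{n\ge0}(b_0+b_1)^nG_{b_0}^{n+1}f_1-G_{b_0}f_2,
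\]
and the last series equals $G_{-b_1}f_1$.

The case $f_1=f_2=0$ shows that the state is nondecreasing in the initial datum and in the control. The zero function is the state of the control $-F(\cdot,0)\le0$, so $x\ge0$ whenever $u\ge0$. Thus $F$ need only be given on $[0,+\infty)$, and can be extended affinely. Since $F(s)+b_0s\ge0$ for $s\ge0$, Remark \ref{rem:shift} yields, for $u\in\Lambda$,
\begin{equation}\label{eq:xlower}
x\ge G_{b_0+\kappa}(u+\kappa x)\qquad\forall\kappa\ge0 .
\end{equation}
Under (H2) it also yields
\begin{equation}\label{eq:xupper}
x(t)\le e^{-bt}S(t)x_0+G_b(M+u)(t).
\end{equation}
\end{rem}

\begin{rem}\label{rem:adjoint}
Let $\lambda>0$. By Fubini's theorem $\av{G_\lambda f}=\av f/(\lambda+\rho)$, so $G_\lambda$ is a positive bounded operator on $L^1(m)$. Its adjoint $G_\lambda^*$ on $L^\infty(m)$ extends by monotone limits to all nonnegative measurable functions, and $\av{f_1\,G^*_\lambda f_2}=\av{f_2\,G_\lambda f_1}$ for $f_1,f_2\ge0$.

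The operator $P:=(\lambda+\rho)G^*_\lambda$ is positive and $P1=1$. Hence Jensen's inequality
\begin{equation}\label{eq:jensen}
h(Pf)\le P\,h(f)
\end{equation}
holds if $f\ge0$, $Pf<+\infty$ a.e., and $h\in C^1([0,+\infty))$ is nonnegative, convex and decreasing. To see this, write $h$ as the supremum of countably many tangent lines.
\end{rem}

The upper bound in the next proposition, and its proof by Jensen's inequality, are those of \cite{B16}.

\begin{proposition}\label{pr:value}
\emph{i)} Let $u\in\Lambda$ have state $x$. If $\av{x^2}=+\infty$, then $\cB(x_0;u)=-\infty$. Otherwise $\av u\le K\av x<+\infty$ and
\[
\rho\,\cB(x_0;u)=\av{\log u}-c\av{x^2}\le\log\frac K{\sqrt{2ec}} .
\]
\emph{ii)} If \emph{(H2)} holds and $x_0\in L^2(\Omega)$, then $V(x_0)>-\infty$.

\noindent\emph{iii)} If $u$ is optimal at $x_0$, then $u(\tau+\cdot)$ is optimal at $x(\tau)$ for every $\tau\ge0$.
\end{proposition}

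\begin{proof}
i) Set $\omega(s):=(1-e^{-Ks})/K$. By \eqref{eq:xlower} with $\kappa=0$,
\[
\int_0^Te^{-\rho t}\omega(T-t)\int_\Omega u\dd\mu\dd t\le\int_0^Te^{-\rho t}\int_\Omega x\dd\mu\dd t .
\]
Moreover $\log u\le\omega u-\log\omega$, and $\log(1-e^{-Ks})$ is integrable on $(0,+\infty)$. So the integral up to time $T$ in the definition of $\cB$ is at most $C+\int_0^Te^{-\rho t}\int_\Omega(x-cx^2)\dd\mu\dd t$, with $C$ independent of $T$. This tends to $-\infty$ if $\av{x^2}=+\infty$.

If $\av{x^2}<+\infty$, letting $T\to+\infty$ in the last display gives $\av u\le K\av x$. Then $\log^+u\in L^1(m)$ and the formula for $\cB$ follows. By Jensen's inequality $\rho\cB\le\log(K\av x)-c\av x^2$, and it remains to maximize in $\av x$.

ii) Take $u\equiv1$ and use \eqref{eq:xupper}.

iii) The value $\cB(x_0;u)$ is the sum of the integral over $(0,\tau)$ and of $e^{-\rho\tau}\cB(x(\tau);u(\tau+\cdot))$, and both terms are finite. A better continuation after time $\tau$ would therefore improve $u$.
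\end{proof}

\section{Uniform integrability lemmas}

Fix $x_0$ and define, for $u\in\Lambda$,
\[
J_0(u):=\rho\,\cB(x_0;u),\qquad J_\epsilon(u):=J_0(u)-\frac\epsilon2\av{u^2}\quad(\epsilon>0).
\]
By a \emph{maximizer} of $J_\epsilon$ we mean a control at which $J_\epsilon$ is finite and attains its supremum over $\Lambda$. The maximizers of $J_0$ are the optimal controls.

\begin{lemma}\label{le:postpone}
Let $\epsilon\ge0$, let $u$ be a maximizer of $J_\epsilon$ with state $x$, and set $p:=1/u-\epsilon u$. Then $p\ge0$ and, for every $\kappa\ge0$,
\begin{equation}\label{eq:euler}
p\ge G^*_{b_0+\kappa}\left(\kappa p+2cx\right)\quad\text{a.e. in }Q.
\end{equation}
\end{lemma}

\begin{proof}
Set $g(s):=\log s-\epsilon s^2/2$, so that $p=g'(u)$. If $\epsilon>0$, then $g$ is strictly decreasing beyond $\epsilon^{-1/2}$, and replacing $u$ by $u\wedge\epsilon^{-1/2}$ does not increase the state. Hence $u\le\epsilon^{-1/2}$ a.e. In all cases $0\le p\le1/u$.

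Take a measurable $\phi$ with $0\le\phi\le u\wedge1$, and set
\[
\zeta:=G_{b_0+\kappa}\phi,\qquad v_\delta:=u+\delta(\kappa\zeta-\phi),\qquad0<\delta\le\tfrac12 .
\]
Thus the load $\delta\phi$ is withdrawn, and part of it is released later at rate $\kappa$. We have $0\le\zeta\le1/(b_0+\kappa)$ and $v_\delta\ge u/2$, so $v_\delta\in\Lambda$. By \eqref{eq:perturb}, $x-\delta\zeta$ is the state of the control
\[
v_\delta+\left[b_0\delta\zeta+F(x)-F(x-\delta\zeta)\right],
\]
and the bracket is nonnegative because $F'\ge-b_0$. By Remark \ref{rem:comp}, the state of $v_\delta$ lies between $0$ and $x-\delta\zeta$. The inequality $J_\epsilon(v_\delta)\le J_\epsilon(u)$ therefore implies
\[
\av{\frac{g(v_\delta)-g(u)}\delta}+c\av{2x\zeta-\delta\zeta^2}\le0 .
\]
By concavity, the difference quotient increases to $p(\kappa\zeta-\phi)$ as $\delta\downarrow0$. At $\delta=1/2$ it is bounded below by a constant, since $u/2\le v_\delta\le u+1$ and $u$ is bounded when $\epsilon>0$. Monotone convergence, together with $0\le p\phi\le1$, gives
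\[
\av{\phi\,G^*_{b_0+\kappa}(\kappa p+2cx)}=\av{(\kappa p+2cx)\zeta}\le\av{p\phi}\le1 .
\]
Choosing $\phi=(u\wedge1)\chi_E$, with $E\subset Q$ an arbitrary measurable set, we obtain \eqref{eq:euler}.
\end{proof}

\begin{lemma}\label{le:moments}
Let $\epsilon\ge0$ and let $u$ be a maximizer of $J_\epsilon$. Then $\av{u^2}\le2/\alpha_*$. If $\epsilon=0$, then
\begin{equation}\label{eq:moments}
\av{u^{2n}}\le(n+1)!\,\alpha_*^{-n}\qquad\forall n\in\mathbb N .
\end{equation}
\end{lemma}

\begin{proof}
Recall that $u,x\in L^1(m)$. Let $h\in C^1([0,+\infty))$ be nonnegative, convex and decreasing, hence bounded. For $\kappa\ge0$ set
\[
\delta:=\frac1{K+\kappa},\qquad P:=\delta^{-1}G^*_{b_0+\kappa},\qquad p_\delta:=\delta(\kappa p+2cx)=p+\delta(2cx-Kp).
\]
Inequality \eqref{eq:euler} reads $p\ge Pp_\delta$, so $h(p)\le P\,h(p_\delta)$ by \eqref{eq:jensen}. We multiply by $u+\kappa x$, integrate, and use \eqref{eq:xlower}:
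\[
\av{(u+\kappa x)h(p)}\le\delta^{-1}\av{h(p_\delta)\,G_{b_0+\kappa}(u+\kappa x)}\le\delta^{-1}\av{x\,h(p_\delta)} .
\]
The semigroup no longer appears. Since $\kappa=\delta^{-1}-K$, the inequality can be written as
\[
\av{u\,h(p)}\le\av{Kx\,h(p)+x\,\frac{h(p_\delta)-h(p)}\delta}.
\]
As $\delta$ decreases from $1/K$ to $0$, the difference quotient decreases to $h'(p)(2cx-Kp)$, and it never exceeds $Kh(0)$. By monotone convergence,
\begin{equation}\label{eq:key}
\av{u\,h(p)}\le\av{K\left(h(p)-ph'(p)\right)x+2c\,h'(p)\,x^2}.
\end{equation}

Fix $q\ge1$ and $j\in\mathbb N$, $j\ge1$, and choose
\[
h(s):=\begin{cases}(q+1)j^q-qj^{q+1}s&\text{if }0\le s\le1/j,\\ s^{-q}&\text{if }s\ge1/j.\end{cases}
\]
With $w:=j\wedge p^{-1}\ge j\wedge u$ we have
\[
h(p)\ge w^q,\qquad h(p)-ph'(p)=(q+1)w^q,\qquad h'(p)=-qw^{q+1}.
\]
Maximizing the quadratic polynomial in $x$ on the right of \eqref{eq:key}, we find
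\begin{equation}\label{eq:recursion}
\av{(j\wedge u)^{q+1}}\le\frac{K^2(q+1)^2}{8cq}\av{w^{q-1}}=\frac{(q+1)^2}{2q\alpha_*}\av{w^{q-1}} .
\end{equation}
For $q=1$, letting $j\to+\infty$ gives the first assertion. If $\epsilon=0$, then $w=j\wedge u$. For $q=2n-1$ the constant in \eqref{eq:recursion} is $2n^2/((2n-1)\alpha_*)\le(n+1)/\alpha_*$. Induction on $n$ gives \eqref{eq:moments} for $j\wedge u$, and we let $j\to+\infty$.
\end{proof}

\section{Penalization procedure and existence of the optimum}

The next lemma is the only step of the existence proof that uses (H1).

\begin{lemma}\label{le:usc}
Assume \emph{(H1)} and let $\epsilon\ge0$. Suppose that $u_n\in\Lambda$, that $u_n\rightharpoonup u$ in $L^2(m)$ and that $\limsup_nJ_\epsilon(u_n)>-\infty$. Then $u\in\Lambda$ and $J_\epsilon(u)\ge\limsup_nJ_\epsilon(u_n)$.
\end{lemma}

\begin{proof}
Clearly $u\ge0$. Let $x_n,x$ be the states of $u_n,u$, and set $f_n:=u_n-u$ and $a_n(t):=\|G_0f_n(t)\|_{L^1}$. The functions $a_n$ are uniformly bounded on bounded intervals. For $0<\delta<t$,
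\[
G_0f_n(t)=S(\delta)\left[G_0f_n(t-\delta)\right]+\int_{t-\delta}^tS(t-s)f_n(s)\dd s .
\]
The bracket tends to $0$ weakly in $L^2(\Omega)$, so the first term tends to $0$ in $L^1(\Omega)$ by (H1). The norm of the second term is at most $C_t\sqrt\delta$, uniformly in $n$. Hence $a_n(t)\to0$ for every $t$. With $L:=b_0\vee b_1$, Gronwall's inequality and dominated convergence give
\[
\|x_n(t)-x(t)\|_{L^1}\le a_n(t)+L\int_0^te^{L(t-s)}a_n(s)\dd s\longrightarrow0 .
\]
By Fatou's lemma, $\av{x^2}\le\liminf_n\av{x_n^2}$.

The functional $v\mapsto\av{\log v}\in[-\infty,+\infty)$ is concave on the nonnegative cone of $L^2(m)$. It is strongly upper semicontinuous, by Fatou's lemma applied to $v-\log v\ge0$, and therefore weakly upper semicontinuous. Also $\av{u^2}\le\liminf_n\av{u_n^2}$. Thus
\[
\av{\log u}-c\av{x^2}-\frac\epsilon2\av{u^2}\ge\limsup_nJ_\epsilon(u_n)>-\infty .
\]
In particular $u>0$ a.e., and the left hand side is $J_\epsilon(u)$.
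\end{proof}

\begin{theorem}\label{th:exist}
Assume \emph{(H1)}, and let $0\le x_0\in L^1(\Omega)$ satisfy $V(x_0)>-\infty$. (The latter holds for all $x_0\in L^2(\Omega)$ under \emph{(H2)}.) Then there exists an optimal control at $x_0$. Moreover, every optimal control satisfies
\begin{equation}\label{eq:gauss}
\rho\int_\tau^{+\infty}e^{-\rho(t-\tau)}\int_\Omega e^{\alpha u^2}\dd\mu\dd t\le\left(1-\frac\alpha{\alpha_*}\right)^{-2}\qquad\forall\tau\ge0,\quad\forall\alpha\in(0,\alpha_*).
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in\Lambda$ with $J_0(v)>-\infty$, and let $j\ge1$. The state of $v\wedge j$ does not exceed the state of $v$, and $\av{\log(v\wedge j)}\to\av{\log v}$. Hence $J_0(v\wedge j)$ is finite and
\begin{equation}\label{eq:trunc}
\liminf_{j\to+\infty}J_0(v\wedge j)\ge J_0(v).
\end{equation}

Fix $\epsilon>0$. By the above, $\sup J_\epsilon>-\infty$. Since $J_0$ is bounded above, a maximizing sequence for $J_\epsilon$ is eventually bounded in $L^2(m)$. By Lemma \ref{le:usc}, any of its weak limit points is a maximizer $u_\epsilon$ of $J_\epsilon$. For $v$ and $j$ as before,
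\[
J_0(u_\epsilon)\ge J_\epsilon(u_\epsilon)\ge J_0(v\wedge j)-\epsilon j^2/2 .
\]
Together with \eqref{eq:trunc}, this shows that $J_0(u_\epsilon)\to\rho V(x_0)$ as $\epsilon\to0$. By Lemma \ref{le:moments}, $\av{u_\epsilon^2}\le2/\alpha_*$ for all $\epsilon$. So $u_{\epsilon_n}\rightharpoonup u_*$ in $L^2(m)$ along some sequence $\epsilon_n\to0$. Lemma \ref{le:usc}, applied to $J_0$, shows that $u_*$ is admissible and optimal.

Finally, for any optimal $u$, \eqref{eq:moments} gives
\[
\av{e^{\alpha u^2}}\le\sum_{n\ge0}(n+1)(\alpha/\alpha_*)^n=(1-\alpha/\alpha_*)^{-2}.
\]
This is \eqref{eq:gauss} for $\tau=0$. The general case follows from Proposition \ref{pr:value} iii).
\end{proof}

The threshold $\alpha_*$ cannot be raised. The example is a chain of basins which are diluted by clean water from a reservoir.

\begin{proposition}\label{pr:sharp}
Fix $\rho,c,b_0>0$ and $\alpha>\alpha_*$. There are finite networks, functions $F$ as in Definition \ref{def:problem} with this $b_0$, initial states and optimal controls $u$ for which $\av{e^{\alpha u^2}}$ is arbitrarily large.
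\end{proposition}

\begin{proof}
Since $\theta(1-\theta)/(-\log\theta)\to1$ as $\theta\uparrow1$, we can fix $\theta\in(0,1)$ such that
\[
\gamma:=\theta(1-\theta)/\alpha_*\quad\text{satisfies}\quad\alpha\gamma+\log\theta>0 .
\]
Fix $p_0>0$ with $Kb_0p_0^2>4c$, and define $p_i>0$ and $\xi_i$ by
\[
p_i+\tfrac\gamma2p_i^3=p_{i-1}\quad(i\ge1),\qquad\xi_i:=\frac{Kp_i}{4c}\quad(i\ge0).
\]
Then $p_i\downarrow0$ and $p_i^{-2}-p_{i-1}^{-2}\to\gamma$, so $p_n^{-2}\sim\gamma n$.

For large $n$ take $\Omega=\{0,1,\dots,n,R\}$. The nonzero fluxes are
\[
\pi_{i,i-1}=\theta^i\ \ (1\le i\le n),\qquad\pi_{0,R}=\theta,\qquad\pi_{R,i}=(1-\theta)\theta^i\ \ (1\le i<n),\qquad\pi_{R,n}=\theta^n,
\]
and they are balanced. Set
\[
\mu_i:=\gamma\theta^ip_i^2/K\ \ (1\le i\le n),\qquad\mu_0=\mu_R:=n^2,\qquad p_R:=n,\qquad\xi_R:=(1-\theta)\xi_n .
\]
The total mass is at most $3n^2$ for large $n$. Dividing masses and fluxes by it produces a probability measure and leaves $A$ unchanged. We claim that, for large $n$,
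\begin{equation}\label{eq:slack}
\sigma:=b_0\xi-1/p-A\xi>0,\qquad\tilde\sigma:=Kp-2c\xi-A^*p\ge0\qquad\text{at every node.}
\end{equation}

For $1\le i\le n$ we have $(A^*p)_i=\theta^i(p_{i-1}-p_i)/\mu_i=Kp_i/2$, so $\tilde\sigma_i=0$. Since $\xi_{i+1}<\xi_i$ and $\xi_i-\xi_R\ge\theta\xi_i$,
\[
-(A\xi)_i\ge\frac{(1-\theta)\theta^i}{\mu_i}\,\theta\xi_i=\frac1{p_i},
\]
so $\sigma_i>0$. At the node $0$ we have $(A\xi)_0<0$ and $b_0\xi_0>1/p_0$, while $\tilde\sigma_0=Kp_0/2-O(1/n)$. At the node $R$ we have $(A^*p)_R\le0$ and $Kp_R>2c\xi_R$, while $\sigma_R=b_0\xi_R-O(1/n)$ with $\xi_R$ of order $n^{-1/2}$. This proves \eqref{eq:slack}.

Let $\Psi(s):=s+\sqrt{1+s^2}$. This function is positive and convex, with $0<\Psi'<2$ and $\Psi(0)=\Psi'(0)=1$. For $i\in\Omega$ define
\[
F(i,s):=-b_0s+\sigma_i\,\Psi\!\left(\frac{\tilde\sigma_i\,(s-\xi_i)}{p_i\sigma_i}\right).
\]
Then $F$ satisfies Definition \ref{def:problem} and is convex in $s$. With $u:=1/p$,
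\[
A\xi+F(\xi)+u=0,\qquad A^*p+(F'(\xi)-\rho)p+2c\xi=0 .
\]
In particular, $\xi$ is the state of the time independent control $u$ for $x_0=\xi$.

To check that $u$ is optimal, let $v\in\Lambda$ have state $x$ and $\cB(\xi;v)>-\infty$. Set $\Phi(t):=e^{-\rho t}\int_\Omega p\,(x(t)-\xi)\dd\mu$. By the convexity of $F$ and the two equations above,
\[
e^{\rho t}\Phi'\ge\int_\Omega\left[p(v-u)-2c\xi(x-\xi)\right]\dd\mu\ge\int_\Omega\left[(\log v-cx^2)-(\log u-c\xi^2)\right]\dd\mu .
\]
Now $\Phi(0)=0$, and $\liminf_{t\to+\infty}\Phi(t)\le0$ because $\av x<+\infty$ makes $\Phi$ integrable. Hence $\cB(\xi;v)\le\cB(\xi;u)$.

The contribution of the node $n$ alone gives
\[
\av{e^{\alpha u^2}}\ge\frac{\gamma\theta^np_n^2}{3Kn^2}\,e^{\alpha/p_n^2}=\exp\left((\alpha\gamma+\log\theta)n+o(n)\right)\longrightarrow+\infty .\qedhere
\]
\end{proof}

\begin{rem}
Estimate \eqref{eq:gauss} holds for every optimal control even without (H1). We do not decide whether existence can fail without (H1), nor whether a uniform bound holds at $\alpha=\alpha_*$.
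\end{rem}

\section{Global localization and the canonical system}

By Proposition \ref{pr:sharp}, optimal controls admit no pointwise bound in terms of $\rho,c,b_0$ alone. We obtain pointwise bounds under the following hypothesis on the transport.
\begin{itemize}
\item[(H3)] $(\Omega,\dist)$ is a separable metric space and $\mu$ is a Borel measure. For $t\ge1$, $S(t)f(y)=\int_\Omega k_t(y,z)f(z)\dd\mu(z)$ with $k$ jointly measurable. There is $C_0\ge1$ such that, with $\mathrm v(z,r):=\mu(B(z,r))$, for all $y,z\in\Omega$ and $r,t\ge1$,
\[
0<\mathrm v(z,2r)\le C_0\mathrm v(z,r),\qquad
\frac{e^{-C_0\dist(y,z)^2/t}}{C_0\,\mathrm v(z,\sqrt t)}\le k_t(y,z)\le\frac{C_0\,e^{-\dist(y,z)^2/(C_0t)}}{\mathrm v(z,\sqrt t)} .
\]
\end{itemize}
The consequences of (H3) that we need are collected in Lemma A of the Appendix, where the constants $a$ and $\nu$ are defined. We denote by $[f]_{\tau,B}$ the mean of $f$ over $(\tau,\tau+1)\times B$ with respect to $\mathrm dt\dd\mu$.

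\begin{lemma}\label{le:above}
Assume \emph{(H3)}. There is $N=N(\rho,c,b_0,C_0)$ such that every optimal control, at any initial state, satisfies $u\le N$ a.e. in $Q$.
\end{lemma}

\begin{proof}
Let $p=1/u$. By \eqref{eq:euler} with $\kappa=1$ and Tonelli's theorem, for a.e. $(t,z)\in Q$,
\[
p(t,z)\ge\int_{t+1}^{t+4}e^{-(K+1)(s-t)}\int_\Omega k_{s-t}(y,z)\,(p+2cx)(s,y)\dd\mu(y)\dd s .
\]
With $B:=B(z,1)$, Lemma A ii) gives
\[
p(t,z)\ge ae^{-4(K+1)}\left([p]_{t+1,B}+2c\,[x]_{t+3,B}\right).
\]
Set $U:=[u]_{t+1,B}\in(0,+\infty)$. By Jensen's inequality $[p]_{t+1,B}\ge1/U$. From $x\ge G_{b_0}u$ and Lemma A ii) we get $[x]_{t+3,B}\ge ae^{-3b_0}U$. Therefore
\[
p(t,z)\ge ae^{-4(K+1)}\left(U^{-1}+2cae^{-3b_0}U\right)\ge ae^{-4(K+1)}\sqrt{8cae^{-3b_0}}=:\frac1N .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:below}
Assume \emph{(H2)} and \emph{(H3)}, let $x_0\in L^\infty(\Omega)$, and set
\[
X:=\|x_0\|_{L^\infty}\vee\frac{M+N+1}b .
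\]
There is $\eta=\eta(\rho,c,b_0,b_1,C_0,X)>0$ such that every control optimal at $x_0$ satisfies $u\ge\eta$ a.e. in $Q$. Its state satisfies $x\le X$.
\end{lemma}

\begin{proof}
By \eqref{eq:xupper}, an admissible control bounded by $N+1$ keeps the state in $[0,X]$ if the initial state is in $[0,X]$. This applies to $u$, by Lemma \ref{le:above}. In view of Proposition \ref{pr:value} iii) and of the separability of $\Omega$, it suffices to bound $u$ from below on $Z:=(0,1)\times B$, for an arbitrary ball $B=B(y_0,1)$, using about $x_0$ only that $x_0\le X$. We denote by $C$ various constants depending only on $\rho,c,b_0,b_1,C_0,X$.

\emph{Step 1: a lower bound in the mean.} Let $\tilde x$ be the state of $u+\chi_Z$. By Remark \ref{rem:comp},
\[
0\le\tilde x-x\le X\wedge G_{-b_1}\chi_Z .
\]
For $t\le2$ this gives $\int_\Omega(\tilde x-x)(t)\dd\mu\le e^{2b_1}\mu(B)$. For $t\ge2$ set $\ell:=\sqrt{2C_0b_1}$. We use the bound $X$ inside $B(y_0,1+\ell t)$ and the other bound outside. By Lemma A i) and iv),
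\[
\int_\Omega(\tilde x-x)(t)\dd\mu\le X\,\mathrm v(y_0,1+\ell t)+C\mu(B)\,e^{b_1t-\ell^2t/(2C_0)}\le C(1+t)^\nu\mu(B).
\]
Since $u$ is optimal,
\[
e^{-\rho}\int_Z\log\left(1+\frac1u\right)\dd\mu\dd t\le2cX\int_0^{+\infty}e^{-\rho t}\int_\Omega(\tilde x-x)\dd\mu\dd t\le C\mu(B).
\]
So $[\log u]_{0,B}\ge-C$. By Jensen's inequality, and since $B$ was arbitrary,
\begin{equation}\label{eq:meanlower}
[u]_{0,B(y,1)}\ge\eta_0:=e^{-C}\qquad\forall y\in\Omega .
\end{equation}

\emph{Step 2: the pointwise bound.} Let $E\subset Z$ be measurable, of $\mathrm dt\dd\mu$ measure $|E|$. We add load on $E$ and compensate by a small proportional reduction everywhere. Let $W:=e^{-\dist(\cdot,y_0)}/\mu(B)$ and $f:=Wu\,\chi_{(0,1)\times\Omega}$. By Lemma A iii),
\[
G_{-b_1}\chi_E(2)\le C|E|\,W .
\]
On $B(y,1)$ we have $W\ge W(y)/e$. Lemma A ii) for this ball and \eqref{eq:meanlower} give
\[
G_{b_0}f(2)\ge ae^{-2b_0-1}\eta_0\,W .
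\]
Hence there is a constant $\Gamma$, with the same dependence as $C$, such that
\begin{equation}\label{eq:compensate}
G_{-b_1}\chi_E(2)\le\Gamma|E|\,G_{b_0}f(2).
\end{equation}

Set $v_\delta:=u+\delta\chi_E-\delta\Gamma|E|f$. Since $W$ is bounded, $u/2\le v_\delta\le N+1$ for small $\delta>0$. Let $x_\delta$ be the state of $v_\delta$. By \eqref{eq:comp} and \eqref{eq:compensate}, $x_\delta(2)\le x(2)$. The two controls coincide after time $1$, so $x_\delta(t)\le x(t)$ for all $t\ge2$. For $t\le2$ we have $x_\delta-x\le\delta G_{-b_1}\chi_E$, again by \eqref{eq:comp}. The optimality of $u$ now gives
\[
\int_0^1e^{-\rho t}\int_\Omega\log\left(1+\delta\left(\frac{\chi_E}u-\Gamma|E|W\right)\right)\dd\mu\dd t\le4cXe^{2b_1}\delta|E| .
\]
Divide by $\delta$ and let $\delta\downarrow0$, using monotone convergence as in Lemma \ref{le:postpone}. We obtain
\[
e^{-\rho}\int_E\frac1u\dd\mu\dd t\le\left(\Gamma\int_\Omega W\dd\mu+4cXe^{2b_1}\right)|E|\le C|E| .
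\]
As $E$ is arbitrary, $1/u\le Ce^\rho$ a.e. in $Z$.
\end{proof}

With both bounds available, variations of either sign are admissible. Below, $S(t)^*$ and $A^*$ are the adjoints in $L^2(\Omega)$.

\begin{theorem}\label{th:global}
Assume \emph{(H2)} and \emph{(H3)}, and let $0\le x_0\in L^\infty(\Omega)$. Let $u$ be optimal at $x_0$, with state $x$. (Such a control exists if \emph{(H1)} holds.) Then
\[
\eta\le u\le N,\qquad0\le x\le X\qquad\text{a.e. in }Q,
\]
with the constants of Lemmas \ref{le:above} and \ref{le:below}. Moreover $p:=1/u$ belongs to $C([0,+\infty);L^2(\Omega))$, the pair $(x,p)$ is a mild solution of the canonical system
\begin{equation}\label{eq:canonical}
\begin{cases}
\ \ \,\partial_tx=Ax+F(x)+1/p,\\
-\partial_tp=A^*p+(F'(x)-\rho)p+2cx,
\end{cases}
\end{equation}
and the transversality condition $\lim_{t\to+\infty}e^{-\rho t}\int_\Omega p(t)x(t)\dd\mu=0$ holds.
\end{theorem}

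\begin{proof}
The bounds are those of the two lemmas. Take $\phi\in L^\infty(Q)$ and set $\zeta:=G_{b_0}\phi\in L^\infty(Q)$. By \eqref{eq:perturb}, $x+\delta\zeta$ is the state of
\[
u_\delta:=u+\delta(\phi-b_0\zeta)+F(x)-F(x+\delta\zeta).
\]
We have $\|u_\delta-u\|_{L^\infty}=O(|\delta|)$, so $u_\delta\ge\eta/2$ for small $\delta$ of either sign. By dominated convergence, $\delta\mapsto J_0(u_\delta)$ is differentiable at its maximum point $0$, and
\[
\av{p\phi-\left((b_0+F'(x))p+2cx\right)\zeta}=0 .
\]
Since $\phi$ is arbitrary, for a.e. $t$ we have
\[
p(t)=\int_t^{+\infty}e^{-K(s-t)}S(s-t)^*\left[(b_0+F'(x))p+2cx\right](s)\dd s .
\]
The bracket is bounded, so the right hand side is continuous in $t$ with values in $L^2(\Omega)$. As $K=\rho+b_0$, this identity says that $p$ is a mild solution of the second equation in \eqref{eq:canonical}. The transversality condition follows from $0\le px\le X/\eta$.
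\end{proof}

We conclude with the two models discussed in the Introduction.

\begin{corollary}\label{co:final}
Let $F\in C^1([0,+\infty))$ have bounded derivative, with $F(0)\ge0$ and $F(s)\le M-bs$ for some $b,M>0$. Let $\rho,c>0$ be arbitrary.

\emph{i)} Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $A=D\Delta$ with Neumann conditions and $D>0$, and let $0\le x_0\in L^\infty(\Omega)$. Then an optimal control exists, and every optimal control satisfies the conclusions of Theorem \ref{th:global}. The constants $\eta,N,X$ do not depend on $D$, and $N$ does not depend on $x_0$. If $\Omega$ is convex, the constants depend on $\Omega$ only through $d$. If $F$ is $C^\infty$, as in \eqref{eq:standard}, then $u$ and $x$ are $C^\infty$ in $Q$.

\emph{ii)} The scalar problem $\dot x=F(x)+u$ has an optimal control for every $x_0\ge0$. Every optimal control is $C^1$ and satisfies $\eta\le u\le N$ on $[0,+\infty)$, with $N$ independent of $x_0$.
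\end{corollary}

\begin{proof}
i) Hypothesis (H1) holds by Remark \ref{rem:examples}. For (H3) we use two known results, first with $D=1$ and the Euclidean distance.

On a bounded Lipschitz domain, the doubling property and the two-sided Gaussian bounds for the Neumann heat kernel hold for all $r,t>0$, with a constant $C_0$ depending on $\Omega$. This is a special case of the theorem for inner uniform domains in \cite[Chapter 3]{GS}, since here the inner distance is comparable to the Euclidean one.

Moreover, $C_0$ can be chosen to depend only on the doubling constant and on the constant in the scale invariant Poincar\'e inequality on balls; see \cite{St} and \cite[Chapter 2]{GS}. If $\Omega$ is convex, the doubling constant is at most $2^d$, by homothety. The Poincar\'e inequality holds on the convex sets $B(z,r)\cap\Omega$ with constant $(2r/\pi)^2$ \cite{PW,Be}. So in this case $C_0=C_0(d)$.

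For general $D$ the kernel is $k_{Dt}$. Since the above bounds hold for all $r,t>0$, (H3) holds with the same $C_0$ for the distance $|y-z|/\sqrt D$. Theorems \ref{th:exist} and \ref{th:global} now apply. Finally, $x$ and $p$ solve a forward and a backward heat equation with bounded right hand sides, and $p\ge1/N$. If $F$ is smooth, interior $L^q$ estimates followed by repeated Schauder estimates show that $x$, $p$ and $u=1/p$ are smooth.

ii) When $\Omega$ is a point, (H1) is trivial and (H3) holds with $k_t=1$ and $C_0=1$. System \eqref{eq:canonical} is then a system of ordinary differential equations with continuous right hand side, so $p$ and $u=1/p$ are $C^1$.
\end{proof}

\section*{Appendix}

\begin{lemmaA}
Assume \emph{(H3)} and set $\nu:=\log_2C_0$ and $a:=C_0^{-3}e^{-4C_0}$. There is $C$, depending only on $C_0$, such that the following holds for every ball $B=B(y_0,1)$ and every $z\in B$.
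\begin{itemize}
\item[\emph{i)}] $\mathrm v(y_0,\lambda r)\le C_0\lambda^\nu\,\mathrm v(y_0,r)$ for $\lambda,r\ge1$.
\item[\emph{ii)}] $k_t(y,z)\ge a/\mu(B)$ for $y\in B$ and $1\le t\le4$.
\item[\emph{iii)}] The function $W:=e^{-\dist(\cdot,y_0)}/\mu(B)$ satisfies $\int_\Omega W\dd\mu\le C$, and $k_t(\cdot,z)\le CW$ for $1\le t\le2$.
\item[\emph{iv)}] $\int_{\Omega\setminus B(y_0,1+r)}k_t(y,z)\dd\mu(y)\le Ce^{-r^2/(2C_0t)}$ for $r\ge0$ and $t\ge1$.
\end{itemize}
\end{lemmaA}

\begin{proof}
Assertion i) follows by iterating the doubling inequality. Summing over the annuli $jr\le\dist(y,z)<(j+1)r$, we deduce for all $z\in\Omega$ and $r\ge1$ that
\begin{equation}\tag{A.1}\label{eq:annuli}
\int_\Omega e^{-\dist(y,z)/r}\dd\mu(y)\le C_0\sum_{j\ge0}e^{-j}(j+1)^\nu\,\mathrm v(z,r)\le C\,\mathrm v(z,r).
\end{equation}

For ii), note that $\dist(y,z)\le2$ and $\mathrm v(z,\sqrt t)\le\mathrm v(y_0,4)\le C_0^2\mu(B)$.

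The first part of iii) is \eqref{eq:annuli} with $r=1$ and centre $y_0$. For the second part, use $\mu(B)\le\mathrm v(z,2)\le C_0\mathrm v(z,\sqrt t)$, the inequality $e^{-s^2/(2C_0)}\le e^{C_0/2}e^{-s}$, and $\dist(y,z)\ge\dist(y,y_0)-1$.

In iv) we have $\dist(y,z)\ge r$ on the domain of integration. There
\[
e^{-\dist(y,z)^2/(C_0t)}\le e^{-r^2/(2C_0t)}\,e^{C_0/2}\,e^{-\dist(y,z)/\sqrt t},
\]
and we conclude by \eqref{eq:annuli} with radius $\sqrt t$.
\end{proof}

\end{document}
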